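\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Low-rank recovery from 2-designs]{The sample complexity of stable low-rank matrix recovery from 2-designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gilles showed that nuclear norm minimization stably recovers all Hermitian $n\times n$ matrices of rank $r$ from $O(r^3n\log n)$ rank-one measurements drawn from a complex projective 3-design. We remove the hypothesis on the third moment and determine the sampling rate of an arbitrary 2-design. It is governed by the level $\lambda$ at which a measurement of a matrix of rank $O(r)$ can be clipped while keeping a fixed part of its second moment. Order $n\sqrt r\,\lambda$ measurements suffice if $\lambda$ is at most a small power of $n$, and one extra factor $\log\lambda$ suffices always. Conversely, every decoder needs order $\min\{n\sqrt r\,\lambda,n^2\}$ measurements, and for some 2-designs the logarithm is needed as well. As a consequence, the rate is linear in the rank, up to that logarithm, for every 2-design of bounded shadow norm, and so for every 3-design. For stabilizer states of prime local dimension $p$ and ranks that are powers of $p$, the rate is $prn$, up to the same logarithm.
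\end{abstract}

\maketitle

\section{Introduction}

Let $\Hn$ be the space of Hermitian $n\times n$ matrices, $n\ge2$, and put $\nu=\sqrt{n(n+1)}$. Unit vectors $w_1,\dots,w_m\in\C^n$ define a measurement operator
\begin{equation}\label{eq:A}
\A\colon\Hn\to\R^m,\qquad \A(Z)=\big(\tr(A_jZ)\big)_{j\le m},\qquad A_j=\nu\,w_jw_j^*.
\end{equation}
We want to reconstruct an approximately low-rank matrix $X\in\Hn$ from $b=\A(X)+\epsilon$, where $\|\epsilon\|_{\ell_q}\le\eta$. The standard method is the convex program
\begin{equation}\label{eq:nnm}
\min_{Z\in\Hn}\|Z\|_*\quad\text{subject to}\quad\|\A(Z)-b\|_{\ell_q}\le\eta .
\end{equation}
The case $X=xx^*$ is phase retrieval. If the $w_j$ are uniform on the sphere, then $O(rn)$ measurements suffice for all matrices of rank $r$ at once \cite{KRT,KKRT}. Gross, Krahmer and Kueng \cite{GKK} proposed sampling from a design instead.

\begin{definition}
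A finitely supported probability measure $\mu$ on the unit sphere of $\C^n$ is a (weighted complex projective) \emph{$t$-design} if $\E(ww^*)^{\otimes t}$ is the same for $w\sim\mu$ as for $w$ uniform on the sphere.
\end{definition}

Existing guarantees are organized by $t$. Sampling from a 4-design is as good as uniform sampling \cite{KRT,KKRT,HL}. For 3-designs, Gilles \cite{Gil} proved that $O(r^3n\log n)$ measurements suffice and conjectured that $r^3$ can be replaced by $r$. For $t=2$ there are designs that need order $n^2$ measurements already in rank one \cite{GKK}.

That counterexample says nothing about other 2-designs, such as the stabilizer states of many qudits of odd prime dimension. The purpose of this paper is to extend the recovery theorem of \cite{Gil} to every 2-design, with a number of measurements that is right for the design at hand. We identify one parameter of the design that controls this number from above and from below.

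\section{Main results}

We write $Z_r$ for a best rank-$r$ approximation of $Z\in\Hn$, obtained by truncating its spectral decomposition, and $Z_c=Z-Z_r$. The positive and negative parts of $Z$ are $Z_\pm$, and $|Z|=Z_++Z_-$. We put $x\wedge y=\min\{x,y\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Throughout, $w,w_1,\dots,w_m$ are independent with law $\mu$, the operator $\A$ is given by \eqref{eq:A}, and
\[
S_Z=S_Z(w)=\nu\,w^*Zw .
\]
For a 2-design one has (see \cite{KRT})
\begin{equation}\label{eq:second}
\E S_Z=\frac\nu n\tr Z,\qquad \E S_Z^2=\|Z\|_F^2+(\tr Z)^2,\qquad \operatorname{Var}S_Z\le\|Z\|_F^2 .
\end{equation}
So all 2-designs give $S_Z$ the same second moment. They differ in how large the values are that carry it.

\begin{definition}
Let $k\ge1$ be an integer and $0<\kappa\le1$. The \emph{clipping level} $\lambda_\mu(k,\kappa)$ of a 2-design $\mu$ is the smallest $\lambda\ge\sqrt k$ such that
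\[
\big\||S_Z|\wedge\lambda\big\|_{L_2}\ge\kappa\qquad\text{for all $Z\in\Hn$ with $\operatorname{rank}Z\le k$ and $\|Z\|_F=1$.}
\]
\end{definition}

The clipping level is nondecreasing in $k$ and $\kappa$. It is at most $\max\{\sqrt k,\nu\}$, because $|S_Z|\le\nu$. The following theorem therefore applies to every 2-design.

\begin{theorem}\label{th:upper}
Let $\mu$ be a 2-design, $q\ge1$, $1\le r\le n$, $0<\rho<1$ and $0<\kappa\le1$. Put $k=\lceil512\,r/(\rho\kappa)^2\rceil$ and let $\lambda\ge\lambda_\mu(k,\kappa)$. Suppose that
\[
m\ge C_1\kappa^{-6}\,n\sqrt k\,\lambda\,L,\qquad
L=\begin{cases}1&\text{if }\lambda\le n^{1/260},\\ \log(2\lambda)&\text{otherwise.}\end{cases}
\]
Then the following holds with probability at least $1-2\exp(-C_2\kappa^6m/\lambda^2)$. For all $X\in\Hn$ and all $b$ with $\|b-\A(X)\|_{\ell_q}\le\eta$, every minimizer $X^\#$ of \eqref{eq:nnm} obeys
\begin{equation}\label{eq:error}
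\|X-X^\#\|_F\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{2(3+\rho)}{1-\rho}\cdot\frac{\tau\,\eta}{m^{1/q}},
\end{equation}
where $\tau=C_3\kappa^{-1}(\lambda/\kappa^2)^{(2/q-1)_+}$. The constants $C_1,C_2,C_3>0$ are absolute.
\end{theorem}

The converse holds for arbitrary decoders. For $D\ge1$, call $\A$ \emph{$(r,D)$-stable} if there is a map $\mathcal R$ such that
\[
\|X-\mathcal R(b,\eta)\|_F\le D\Big(\frac{\|X_c\|_*}{\sqrt r}+\frac{\eta}{\sqrt m}\Big)\qquad\text{whenever }\|b-\A(X)\|_{\ell_2}\le\eta .
\]
With $q=2$ and $\rho=1/2$, Theorem \ref{th:upper} gives $(r,C/\kappa)$-stability.

\begin{theorem}\label{th:lower}
Let $\mu$ be a 2-design and $1\le r\le n$. If $\A$ is $(r,D)$-stable with probability at least $1/2$, then
\[
m\ge\min\Big\{\frac13\,n\sqrt r\;\lambda_\mu\Big(2r,\frac1{8D}\Big),\ \frac{n^2-1}{256D^2}\Big\}.
\]
\end{theorem}

The second term has to be there, since by the matrix Chernoff inequality $Cn^2\log n$ samples of any 2-design determine all of $\Hn$ stably. The two theorems evaluate the clipping level at arguments that differ by constant factors. This difference disappears when one asks for the growth of the sampling rate in $r$.

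\begin{corollary}\label{cor:iff}
Let $\mu_n$ be 2-designs in dimensions $n\to\infty$, and let $\alpha\ge1$. The following are equivalent.
\begin{enumerate}
\item There are $K,D\ge1$ such that, for each $r$ and all large $n$, the operator $\A$ with $m=\lceil Kr^\alpha n\rceil$ is $(r,D)$-stable with probability at least $1/2$.
\item There are $K'\ge1$ and $0<\kappa\le1$ such that, for each $k$ and all large $n$, we have $\lambda_{\mu_n}(k,\kappa)\le K'k^{\alpha-1/2}$.
\end{enumerate}
When they hold, \eqref{eq:nnm} can serve as the decoder in {\rm(1)}.
\end{corollary}

A convenient upper bound for the clipping level comes from
\[
\sigma_\mu=\sup\big\{\E[S_Z^2S_Y]:\ \tr Z=0,\ \|Z\|_F=1,\ Y\succeq0,\ \tr Y=1\big\}\ge1 .
\]
This is $\sqrt{n/(n+1)}$ times the largest squared shadow norm, in the sense of \cite{HKP}, of a normalized traceless observable.

\begin{corollary}\label{cor:shadow}
Let $\mu$ be a 2-design with $\sigma_\mu\le\sigma$, and let $q,r,\rho$ be as in Theorem \ref{th:upper}. If
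\[
m\ge C\rho^{-2}\sigma\,rn\log(2\sigma r/\rho),
\]
then with probability at least $1-2\exp(-c\rho^2m/(\sigma^2r))$ the bound \eqref{eq:error} holds for all $X$, with $\tau=C(\sigma\sqrt r/\rho)^{(2/q-1)_+}$. The logarithm can be omitted if $\sigma\sqrt r/\rho\le n^{1/280}$.
\end{corollary}

Every 3-design has $\sigma_\mu\le3$, because for traceless $Z$ its third moment is
\[
\E[S_Z^2S_Y]=\frac{\nu}{n+2}\big(\tr(Z^2)\tr Y+2\tr(Z^2Y)\big);
\]
see \cite{HKP,Gil}. The stabilizer states of qudits of prime dimension $p$ form a 2-design, which is a 3-design only for $p=2$ \cite{KG}. Mao, Yi and Zhu \cite[Theorems 2 and 4]{MYZ} proved that they satisfy $\sigma_\mu\le2p-1$, and that the Clifford orbits obtained by adding one magic gate satisfy $\sigma_\mu\le8$ for all odd $p$. For stabilizer states our two bounds meet.

\begin{corollary}\label{cor:stab}
Let $1\le r<n$ be powers of a prime $p$, and let $\mu$ be uniform on the stabilizer states in $\C^n$. Let $D$ exceed a suitable absolute constant. The least $m$ for which $\A$ is $(r,D)$-stable with probability at least $1/2$ satisfies
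\[
cD^{-2}\,prn\le m\le C\,prn\log(2pr).
\]
The logarithm can be omitted if $p\sqrt r\le n^{1/300}$.
\end{corollary}

We now compare these statements with earlier work. For 4-designs, $O(rn\log n)$ measurements were shown to suffice in \cite{KRT,KKRT}, and Huang and Li \cite{HL} removed the logarithm using covariance estimates for heavy-tailed vectors. For 3-designs, the closest result is the main theorem of \cite{Gil}, which was preceded by \cite{GKK} for phase retrieval and by \cite{KZG} for multiqubit Clifford orbits. It gives \eqref{eq:error} for $m\ge C\rho^{-6}r^3n\log(2n)$, with $\tau=Cr/\rho^2$ and failure probability $\exp(-c\rho^4m/r^2)$. The factor $r^3$ comes from a small-ball probability of order $1/r$, so better covariance estimates do not affect it.

The case $\sigma=3$ of Corollary \ref{cor:shadow} improves all three quantities and confirms the conjectured linear dependence on $r$. The main point of our theorems, however, is that no third moment is assumed, and that the condition replacing it is also necessary. The only earlier positive result for general 2-designs that we know of is due to Kimmel and Liu \cite{KL}. It gives approximate recovery of those matrices that are non-spiky with respect to the design.

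\begin{remark}\label{rem:sharp}
The factor $L$ cannot be deleted from Theorem \ref{th:upper}. For $n=p$ the stabilizer states form $n+1$ mutually unbiased bases, which is the example of \cite{GKK}. Here $n\sqrt k\,\lambda_\mu(k,\kappa)=O(n^2)$ for bounded $k$. But $e_ie_i^*-e_je_j^*\in\ker\A$ unless $e_i$ or $e_j$ is drawn, so coupon collecting forces $m\ge cn^2\log n$.

We have not optimized the exponent $1/260$. Above that threshold our upper and lower bounds differ by a logarithm, and we do not determine which designs need it.
\end{remark}

\section{Proofs}

As in \cite{KKRT,Gil}, we prove Theorem \ref{th:upper} by verifying a null space property. We do not use the small-ball method. Instead we replace $S_Z$ by a bounded function $h_Z$ and bound its empirical second moment from below. An encoding argument does this for any distribution at the cost of one logarithm (Lemma \ref{lem:log}). No logarithm is lost if the location of the large values of $S_Z$ is known in advance (Lemma \ref{lem:envelope}). The central step is Lemma \ref{lem:regular}, which shows that a 2-design leaves few possibilities for this location.

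For Theorem \ref{th:lower} we show that rare large measurements can be cancelled by a perturbation of small nuclear norm.

\subsection{Proof of Theorem \ref{th:upper}}

We use the following result \cite[Theorem 3.1 and Remark 3.2]{KKRT}: the bound \eqref{eq:error} holds for all $X$ provided that
\begin{equation}\label{eq:nsp}
\|Z_r\|_F\le\frac{\rho}{\sqrt r}\|Z_c\|_*+\frac{\tau}{m^{1/q}}\|\A(Z)\|_{\ell_q}\qquad\text{for all }Z\in\Hn .
\end{equation}
Put $s=4r/\rho^2$ and
\[
T=\{Z\in\Hn:\ \|Z\|_F=1,\ \|Z\|_*\le\sqrt s\}.
\]
If $\|Z_r\|_F>\rho\|Z_c\|_*/\sqrt r$, then $\|Z\|_*\le(1+\rho^{-1})\sqrt r\|Z\|_F$, so $Z/\|Z\|_F\in T$. Hence \eqref{eq:nsp} follows from
\begin{equation}\label{eq:goal}
\inf_{Z\in T}\|\A(Z)\|_{\ell_q}\ge m^{1/q}/\tau .
\end{equation}

Set $\Lambda=8\lambda/\kappa$ and $N=n\sqrt k\,\lambda/\Lambda^2$. The choice of $k$ gives
\begin{equation}\label{eq:param}
\sqrt{2s}\le\kappa\sqrt k/8\qquad\text{and}\qquad\nu\sqrt s/\Lambda\le N .
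\end{equation}
Define
\[
h_Z=\Lambda\big(e^{-S_{Z_-}/\Lambda}-e^{-S_{Z_+}/\Lambda}\big).
\]
Both exponentials lie in $(0,1]$, and the mean value theorem gives
\begin{equation}\label{eq:h}
|S_Z|\,e^{-S_{|Z|}/\Lambda}\le|h_Z|\le|S_Z|\wedge\Lambda .
\end{equation}

It will be convenient to randomize the phase of $w$. Let $d=2n$, let $\zeta$ be uniform on the unit circle and independent of $w$, and regard $a=\sqrt d\,\zeta w$ as a vector in $\R^d$ with the real inner product. Define $a_j$ from $w_j$ in the same way, with independent phases. Both $S_Z$ and $h_Z$ are functions of $a$.

Our first lemma transfers the hypothesis from $S$ to $h$.

\begin{lemma}\label{lem:transfer}
For each $Z\in T$ there is $Z^\circ\in\Hn$ of rank at most $k$ with $\|Z^\circ\|_F\le9/8$ and $\||S_{Z^\circ}|\wedge\lambda\|_{L_2}\ge7\kappa/8$, such that for every function $F=F(a)$ with $0\le F\le\lambda$,
\[
\big\||S_{Z^\circ}|\wedge F\big\|_{L_2}\ge\frac{3\kappa}4\quad\Longrightarrow\quad\big\||h_Z|\wedge F\big\|_{L_2}\ge\frac\kappa3 .
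\]
\end{lemma}

\begin{proof}
If $k\ge n$, take $Z^\circ=Z$. Otherwise let $P$ project onto the $k$ eigenvectors retained in $Z_k$, and put $Z^\circ=Z_k+k^{-1}\tr(Z-Z_k)P$. Then $Z-Z^\circ$ is traceless. It is a sum of two orthogonal matrices of squared Frobenius norm at most $s/k$ each. By \eqref{eq:second} and \eqref{eq:param},
\[
\|S_Z-S_{Z^\circ}\|_{L_2}=\|Z-Z^\circ\|_F\le\kappa/8 .
\]
In particular $7/8\le\|Z^\circ\|_F\le9/8$. Applying the definition of the clipping level to $Z^\circ/\|Z^\circ\|_F$ gives $\||S_{Z^\circ}|\wedge\lambda\|_{L_2}\ge7\kappa/8$.

Now let $F$ satisfy the premise and put $G=|S_Z|\wedge F$, so that $\|G\|_{L_2}\ge5\kappa/8$. By \eqref{eq:h}, we have $G\le|h_Z|\wedge F+GS_{|Z|}/\Lambda$. The variable $S_{|Z|}$ has mean at most $\sqrt{2s}\le\Lambda/64$ and variance at most $1$. Since $G\le\lambda$,
\[
\big\||h_Z|\wedge F\big\|_{L_2}\ge\frac{63}{64}\|G\|_{L_2}-\frac\lambda\Lambda\ge\frac\kappa3 .\qedhere
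\]
\end{proof}

The next two lemmas do not use the design property. They hold for every finitely supported $\mu$ on the unit sphere and all $s,\Lambda,N>0$ with $\nu\sqrt s/\Lambda\le N$.

The first combines three known devices: LogDet Bregman projections \cite{KSD}, the conversion of mistake bounds into covering numbers \cite{Zh}, and a decomposition into level sets as in \cite{HR}. All levels draw on the same potential, which is why only one logarithm appears.

\begin{lemma}\label{lem:log}
Let $m\ge2N$ and $t\ge0$. With probability at least $1-2e^{-t}$, every $Z\in\Hn$ with $\|Z\|_*\le\sqrt s$ satisfies
\[
\E h_Z^2\le\frac Cm\sum_{j=1}^mh_Z(w_j)^2+\frac{C\Lambda^2}m\Big(N\log\frac mN+t+1\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: encoding.} Fix unit vectors $w_1,\dots,w_{2m}$. For $Y\succeq0$ let $M=I+\nu Y/\Lambda$ and $x_j=w_j^*Mw_j$, so that $e^{-S_Y(w_j)/\Lambda}=e^{1-x_j}$.

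We maintain a positive definite matrix $\Sigma$, initially $I$. In round $i=1,2,\dots$ put $\delta_i=2^{-i-2}$ and visit $j=1,\dots,2m$ in order. At $j$, let $y=w_j^*\Sigma w_j$. Round $\delta_i^{-1}\log(x_j/y)$ towards zero to an integer $z_{ij}$, put $u=z_{ij}\delta_i$, and update
\[
\Sigma^{-1}\longleftarrow\Sigma^{-1}+(e^{-u}-1)\,w_jw_j^*/y .
\]
This preserves positive definiteness and multiplies $\det\Sigma^{-1}$ by $e^{-u}$. It changes $w_j^*\Sigma w_j$ to $y_{ij}=ye^u$. The number $y_{ij}$ is determined by the integers recorded so far, and $|\log x_j-\log y_{ij}|\le\delta_i$. Since $xe^{1-x}\le1$ for $x>0$, it follows that $|e^{1-x_j}-e^{1-y_{ij}}|\le\delta_i$.

The potential $\tr(\Sigma^{-1}M)-\log\det(\Sigma^{-1}M)-n$ is nonnegative and starts at a value at most $\nu\tr Y/\Lambda$. Because $u$ lies between $0$ and $\log(x_j/y)$, an update lowers it by
\[
(1-e^{-u})\frac{x_j}y-u\ge e^u-1-u\ge\frac{|z_{ij}|\delta_i^2}3 .
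\]
The last inequality follows from convexity and $e^{\pm\delta}-1\mp\delta\ge\delta^2/3$ for $0\le\delta\le1$.

Apply this to $Y=Z_+$ and to $Y=Z_-$, and write $g_j=h_Z(w_j)/\Lambda\in[-1,1]$. We obtain code vectors $z_i\in\mathbb Z^{4m}$ with
\begin{equation}\label{eq:budget}
\sum_{i\ge1}4^{-i}\|z_i\|_1\le48N,
\end{equation}
and numbers $g_{ij}$, determined by $z_1,\dots,z_i$, with $|g_{ij}-g_j|\le2^{-i-1}$. The set $B_i=\{j:|g_{ij}|\ge2^{-i}\}$ contains $\{j:|g_j|\ge2^{1-i}\}$ and is contained in $\{j:|g_j|\ge2^{-i-1}\}$. Therefore
\begin{equation}\label{eq:levels}
\frac{g_j^2}{16}\le\sum_{i\ge1}4^{-i}\one_{B_i}(j)\le\frac{16g_j^2}3 .
\end{equation}

\emph{Step 2: random halves.} Let $J$ contain one element of each pair $\{j,j+m\}$, chosen uniformly and independently. For every fixed set $B$,
\[
\E\exp\big(\tfrac12|B\setminus J|-2|B\cap J|\big)\le1,
\]
since each pair contributes a factor $1$, $(e^{1/2}+e^{-2})/2$ or $e^{-3/2}$.

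With $\theta=N/m\le1/2$, the weights $\pi(z)=\big(\frac{1-\theta}{1+\theta}\big)^{4m}\theta^{\|z\|_1}$ sum to one over $\mathbb Z^{4m}$, and
\[
\log(1/\pi(z))\le12N+\|z\|_1\log(m/N).
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ we have
\[
\tfrac12|B_i\setminus J|\le2|B_i\cap J|+t+i+\sum_{l\le i}\log\frac1{\pi(z_l)}
\]
for all $i$ and all codes $z_1,\dots,z_i$. Multiply by $4^{-i}$, sum over $i$, and use \eqref{eq:budget} and \eqref{eq:levels}. This gives, for all $Z$ with $\|Z\|_*\le\sqrt s$,
\begin{equation}\label{eq:halves}
\sum_{j\notin J}g_j^2\le C_0\Big(\sum_{j\in J}g_j^2+N\log\frac mN+t+1\Big)
\end{equation}
with an absolute constant $C_0$.

\emph{Step 3: symmetrization.} Let $w_1,\dots,w_{2m}$ now be independent with law $\mu$. By exchangeability, \eqref{eq:halves} holds for $J=\{1,\dots,m\}$ and all $Z$ with probability at least $1-e^{-t}$.

Suppose that the first $m$ points and some $Z$ violate the assertion of the lemma with $C=\max\{8,2C_0\}$. Then $V=m\E h_Z^2/\Lambda^2\ge8$. Given the first $m$ points, $\sum_{j>m}g_j^2$ has mean $V$ and variance at most $V$. By Chebyshev's inequality it is at least $V/2$ with probability at least $1/2$, and then \eqref{eq:halves} fails. So a violation has probability at most $2e^{-t}$.
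\end{proof}

The second lemma bounds a Rademacher average by a relative entropy, in the manner of \cite{KST}.

\begin{lemma}\label{lem:envelope}
Fix a function $F=F(a)$ with $0\le F\le\lambda$ and $\|F\|_{L_2}\le R$, and let $t\ge0$. With probability at least $1-e^{-t}$, every $Z\in\Hn$ with $\|Z\|_*\le\sqrt s$ satisfies
\[
\frac1m\sum_{j=1}^mh_Z(w_j)^2\ge\E(h_Z^2\wedge F^2)-CR\sqrt{\frac{\Lambda^2N+\lambda^2t}m}-\frac{2\lambda^2t}m .
\]
\end{lemma}

\begin{proof}
For $Y\succeq0$ with $\tr Y\le\sqrt s$, let $\gamma_Y$ be the circular complex Gaussian law with covariance $M=I+\nu Y/\Lambda$. Its relative entropy with respect to $\gamma_0$ is $\tr M-n-\log\det M\le N$. Moreover,
\[
e^{-S_Y(w)/\Lambda}=e\int\cos(2\operatorname{Re}w^*\xi)\,d\gamma_Y(\xi).
\]
Fix the sample, write $F_j=F(a_j)$, and let $\varepsilon_j$ be independent random signs. Put $G(\xi)=\sum_j\varepsilon_jF_j\cos(2\operatorname{Re}w_j^*\xi)$. For $\theta>0$, the variational formula for relative entropy and Jensen's inequality give
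\[
\theta\,\E_\varepsilon\sup_Y\int G\,d\gamma_Y\le N+\log\int\E_\varepsilon e^{\theta G}\,d\gamma_0\le N+\frac{\theta^2}2\sum_jF_j^2 .
\]
Optimizing $\theta$ and treating $Z_+$ and $Z_-$ separately, we get
\[
\E_\varepsilon\sup_Z\sum_j\varepsilon_jF_jh_Z(w_j)\le2e\Lambda\Big(2N\sum_jF_j^2\Big)^{1/2}.
\]
Let $f_Z=h_Z^2\wedge F^2$ and $W=\sup_Z\big(\E f_Z-\frac1m\sum_jf_Z(a_j)\big)$. The map $x\mapsto x^2\wedge F_j^2$ is $2F_j$-Lipschitz. Symmetrization and the contraction principle \cite[Chapter 4]{LT} therefore give $\E W\le CR\Lambda\sqrt{N/m}$.

For a class of functions with values in $[0,\beta]$ and variances at most $v$, Bousquet's inequality \cite{Bou} implies
\[
W\le2\E W+\sqrt{2vt/m}+2\beta t/m
\]
with probability at least $1-e^{-t}$. We apply it with $\beta=\lambda^2$ and $v=\lambda^2R^2$, and use $f_Z\le h_Z^2$.
\end{proof}

We come to the central lemma. In a 4-design, $S_Z-\E S_Z$ has a bounded fourth moment. We show that this remains true in any 2-design after removing a small event and subtracting a function from a short list.

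The proof draws on the almost-linearity phenomenon of Hall and Li \cite{HaLi}, on the idea of low gradient complexity \cite{El}, and on the energy decrement used for weak regularity \cite{FK}. It does not use the results of those papers.

\begin{lemma}\label{lem:regular}
Let $\mu$ be a 2-design, $k\ge1$ an integer and $\ell\ge1$, with $k\ell^2\le n^{1/7}$. There is a family $\mathcal G$ of functions of $a$ with
\[
\log|\mathcal G|\le C\big(kn/\ell^2+k^6\ell^{16}n^{6/7}\big)
\]
and the following property. For every $Z\in\Hn$ with $\operatorname{rank}Z\le k$ and $\|Z\|_F\le2$, there are $f\in\mathcal G$ and an event $\Omega$ such that
\[
\Prob(\Omega^c)\le6k/\ell^4\qquad\text{and}\qquad\E\big[\one_\Omega(S_Z-f)^4\big]\le C .
\]
\end{lemma}

\begin{proof}
Put $K=2k$ and $\delta=K^{-2}$. Each complex eigenvector $x$ of $Z$ gives two orthonormal vectors $x,\mathrm ix$ of $\R^d$. Hence
\[
S_Z=a^TU\beta U^Ta,
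\]
where $U\in\R^{d\times K}$ has orthonormal columns $U_i$, and the diagonal matrix $\beta$ lists $k$ eigenvalues of $\nu Z/d$, each twice. In particular $\|\beta\|_F\le2$.

\emph{Step 1: removing the far tails.} If $g\sim\mathcal N(0,\ell^2I/d)$, then $\langle a,g\rangle\sim\mathcal N(0,\ell^2)$ for each $a$. Thus $\E_g\|\langle a,g\rangle\|_{L_{14}}\le C\ell$. By Lemma \ref{lem:shift}, there is a set of at most $4e^{d/\ell^2}$ unit vectors that is a $C\ell$-net of the unit sphere for the norm $x\mapsto\|\langle a,x\rangle\|_{L_{14}}$. Choose a net point $U_i'$ near each $U_i$, and let
\[
\Omega=\big\{|\langle a,U_i'\rangle|\le\ell\text{ for all }i\le K\big\}.
\]
There are at most $(4e^{d/\ell^2})^K$ possible events $\Omega$, and $\Prob(\Omega^c)\le3K/\ell^4$ by Lemma \ref{lem:tensor}.

From now on $\Omega$ is fixed. Write $\|x\|_\Omega=\|\one_\Omega\langle a,x\rangle\|_{L_{14}}$. For a suitable $B=C\ell\ge1$, the matrix $U$ lies in the closed convex set
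\[
\mathcal C=\big\{Y\in\R^{d\times K}:\ \|Y\|_{\mathrm{op}}\le1,\ \|Y_i\|_\Omega\le B/2\text{ for all }i\big\}.
\]
For $Y\in\mathcal C$ put
\[
V=U-Y,\qquad y=Y^Ta,\qquad v=V^Ta .
\]
The columns of $Y$ and $V$ lie in $\mathcal B=\{x:\|x\|_2\le2,\ \|x\|_\Omega\le B\}$. By H\"older's inequality, the product of $\one_\Omega$ and at most seven factors $\langle a,x\rangle$ with $x\in\mathcal B$ has $L_2$ norm at most $B^7$.

For a monomial $\phi(y,v)$ of degree at most $7$, define
\[
\Psi_\phi=\E[\one_\Omega\,\phi\,a]-\sum_{l\le K}\E[\one_\Omega\,\partial_{v_l}\phi]\,V_l\in\R^d .
\]
This vector measures the failure of Gaussian integration by parts in $v$.

\emph{Step 2: the vectors $\Psi_\phi$ have a small net.} Let $H=C_*k\ell^2d^{6/7}$, where $C_*\ge1$ is a large absolute constant. We claim that there is a set $\mathcal Q(Y)$ of at most $e^{CH}$ vectors of norm at most $15B^7$, depending only on $\Omega$ and $Y$, such that every $\Psi_\phi$ lies within $\delta/4$ of $\mathcal Q(Y)$.

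Write $\one_\Omega\phi=\omega\prod_{i\le b}\langle a,x_i\rangle$. Here $\omega$ is $\one_\Omega$ times a monomial in $y$ of degree at most $7-b$, and the $x_i$ are columns of $V$, possibly repeated. There are at most $8(K+1)^7$ pairs $(\omega,b)$, so it suffices to treat one of them. We have $\Psi_\phi=\Phi(x_1,\dots,x_b)$ for the multilinear map
\[
\Phi(x_1,\dots,x_b)=\E\Big[\omega\,a\prod_{i}\langle a,x_i\rangle\Big]-\sum_{i}x_i\,\E\Big[\omega\prod_{l\ne i}\langle a,x_l\rangle\Big].
\]
By Lemma \ref{lem:tensor}, $\|\Phi\|_2\le15B^7$ on $\mathcal B^b$. If $b=0$, then $\Phi$ is a single vector, so assume $b\ge1$.

Fix $x\in\mathcal B^b$ and let $g_1,\dots,g_b\sim\mathcal N(0,I/H)$ be independent. Expand $\Phi(x+g)-\Phi(x)$ into terms indexed by the nonempty set $E$ of slots that contain a $g_i$. If $|E|=j$, the term is multilinear in $(g_i)_{i\in E}$. Its mean squared norm is $H^{-j}$ times the squared Euclidean norm of its coefficient tensor.

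Put $\omega'=\omega\prod_{l\notin E}\langle a,x_l\rangle$. For $i\notin E$, let $\omega_i'$ be the same product without the factor $\langle a,x_i\rangle$. Up to permutations of indices, the coefficient tensor is the sum of:
\begin{itemize}
\item $\E[\omega'(aa^T-I)\otimes a^{\otimes(j-1)}]$, from the first term of $\Phi$ together with one summand $i\in E$;
\item $j-1$ tensors $-I\otimes\E[\omega'a^{\otimes(j-1)}]$, from the other $i\in E$;
\item the tensors $-x_i\otimes\E[\omega_i'a^{\otimes j}]$, for $i\notin E$.
\end{itemize}
By Lemma \ref{lem:tensor}, each has norm at most $2B^7d^{(j-1)/2}$; note that the second kind occurs only for $j\ge2$. Since $k\ell^2\le d^{1/7}$ and $1\le j\le7$,
\[
\frac{d^{j-1}}{H^j}\le\frac1{C_*d}\Big(\frac{d^{1/7}}{k\ell^2}\Big)^7=\frac1{C_*k^7\ell^{14}} .
\]
Hence $\E\|\Phi(x+g)-\Phi(x)\|_2\le C(C_*k^7)^{-1/2}\le\delta/16$ if $C_*$ is large. Lemma \ref{lem:shift} now gives a $\delta/4$-net of $\Phi(\mathcal B^b)$ with at most $4e^{28H}$ points. This proves the claim.

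\emph{Step 3: choosing $Y$.} Start from $Y=0$. Suppose that $|\langle\Psi_\phi,V_i\rangle|>\delta$ for some $\phi$ and $i$. As $\|V_i\|_2\le2$, some $Q\in\pm\mathcal Q(Y)$ has $\langle Q,V_i\rangle\ge\delta/2$. With $M=15B^7$, add $\delta Q/(2M^2)$ to the column $Y_i$, and project the result onto $\mathcal C$ in the Frobenius norm. Since $U\in\mathcal C$, this lowers $\|U-Y\|_F^2$ by at least $\delta^2/(4M^2)$.

Initially $\|U-Y\|_F^2=K$, so the procedure stops after at most $4KM^2/\delta^2\le Ck^5\ell^{14}$ steps. Given the current $Y$, a step is specified by the pair $(i,Q)$. The final $Y$ therefore belongs to a set of at most
\[
\exp(Ck^5\ell^{14}H)\le\exp(Ck^6\ell^{16}n^{6/7})
\]
matrices, which depends only on $\Omega$.

\emph{Step 4: comparison with a Gaussian vector.} For the final $Y$, put $\Gamma=V^TV$. The stopping rule says that
\begin{equation}\label{eq:stein}
\Big|\E[\one_\Omega v_i\phi]-\sum_l\Gamma_{il}\,\E[\one_\Omega\partial_{v_l}\phi]\Big|\le\delta
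\end{equation}
for all $i$ and all monomials $\phi$ of degree at most $7$.

Let $\tilde v=V^Tg$, where now $g\sim\mathcal N(0,I)$ is independent of $a$. With $\tilde v$ in place of $v$, the left side of \eqref{eq:stein} vanishes. The sum over $l$ involves at most seven monomials, counted with multiplicity, and $|\Gamma_{il}|\le4$. Induction on the degree in $v$ gives
\[
\big|\E[\one_\Omega\psi(y,v)]-\E[\one_\Omega\psi(y,\tilde v)]\big|\le C\delta
\]
for every monomial $\psi$ of degree at most $8$.

Write $S_Z=(y+v)^T\beta(y+v)=f_0+P(y,v)$, where
\[
f_0=y^T\beta y+\tr(\beta\Gamma),\qquad P(y,v)=2y^T\beta v+v^T\beta v-\tr(\beta\Gamma).
\]
The absolute values of the coefficients of $P$ sum to at most $14\sqrt K$. Since $\delta=K^{-2}$,
\[
\E[\one_\Omega P(y,v)^4]\le\E P(y,\tilde v)^4+C .
\]
Now
\[
P(y,\tilde v)=2\langle V\beta Y^Ta,g\rangle+\big(g^TV\beta V^Tg-\tr(V\beta V^T)\big).
\]
By Lemma \ref{lem:tensor} and Minkowski's inequality,
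\[
\E\langle V\beta Y^Ta,g\rangle^4=3\,\E\|V\beta Y^Ta\|_2^4\le9\|V\beta Y^T\|_F^4 .
\]
The centred Gaussian quadratic form has $L_4$ norm at most $C\|V\beta V^T\|_F$. Both Frobenius norms are at most $8$, because $\|Y\|_{\mathrm{op}}\le1$, $\|V\|_{\mathrm{op}}\le2$ and $\|\beta\|_F\le2$. Thus $\E[\one_\Omega(S_Z-f_0)^4]\le C$.

Finally, obtain $f$ from $f_0$ by rounding the coefficients of $y^T\beta y$ to multiples of $1/(KB^2)$ and $\tr(\beta\Gamma)$ to an integer. Since $\|\one_\Omega y_i^2\|_{L_4}\le B^2$, we have $\|\one_\Omega(f-f_0)\|_{L_4}\le2$. For each $Y$ there are at most $(CKB^2)^{K+1}$ such functions $f$. Multiplying by the counts in Steps 1 and 3 gives the bound on $|\mathcal G|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $t=C_2\kappa^6m/\lambda^2$. We may assume $t\ge\log2$, since otherwise there is nothing to prove. We show that, for $C_1$ large and $C_2$ small, with probability at least $1-2e^{-t}$,
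\begin{equation}\label{eq:energy}
\frac1m\sum_{j=1}^mh_Z(w_j)^2\ge c\kappa^2\qquad\text{for all }Z\in T .
\end{equation}

\emph{The case $\lambda>n^{1/260}$.} Lemma \ref{lem:transfer} with $F=\lambda$ gives $\E h_Z^2\ge\kappa^2/9$ on $T$. Write $m=x\Lambda^2N$, so that $x\ge C_1\kappa^{-6}\log(2\lambda)$. We have $\Lambda\le\lambda^2$, because $\lambda\ge\sqrt k\ge8/\kappa$. The error term in Lemma \ref{lem:log} is therefore at most
\[
Cx^{-1}\log(x\lambda^4)+CC_2\kappa^4\le\kappa^2/18 .
\]
This gives \eqref{eq:energy}.

\emph{The case $\lambda\le n^{1/260}$.} Apply Lemma \ref{lem:regular} with $\ell^2=k\lambda$. Since $k\le\lambda^2$ and $\lambda^{37}\le n^{1/7}$, its hypothesis holds, and
\[
\log|\mathcal G|\le C\big(n/\lambda+\lambda^{36}n^{6/7}\big)\le Cn/\lambda .
\]
Let $u=C'/\kappa$ with $C'$ a large absolute constant, and put $R=2u$. Let $\mathcal F$ consist of the constant function $1$ and those functions $\lambda\wedge(|f|+u)$, $f\in\mathcal G$, whose $L_2$ norm is at most $R$.

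Fix $Z\in T$ and write $S=S_{Z^\circ}$. We claim that $\||S|\wedge F\|_{L_2}\ge3\kappa/4$ for some $F\in\mathcal F$. If $|\E S|\ge4$, then $F=1$ works by Chebyshev's inequality, since $\operatorname{Var}S\le(9/8)^2$.

Otherwise $\|S\|_{L_2}\le5$. Take $f$ and $\Omega$ for $Z^\circ$ from Lemma \ref{lem:regular}, and put $F=\lambda\wedge(|f|+u)$. We have $\lambda\Prob(\Omega^c)^{1/2}\le\sqrt{6/k}\le\kappa/9$. Hence
\[
\|F\|_{L_2}\le\kappa/9+u+\|S\|_{L_2}+\|\one_\Omega(S-f)\|_{L_2}\le R,
\]
so $F\in\mathcal F$. Moreover,
\[
0\le|S|\wedge\lambda-|S|\wedge F\le\lambda\one_{\Omega^c}+\one_\Omega(|S-f|-u)_+\le\lambda\one_{\Omega^c}+\one_\Omega\frac{(S-f)^2}u .
\]
The right side has $L_2$ norm at most $\kappa/9+C/u\le\kappa/8$. As $\||S|\wedge\lambda\|_{L_2}\ge7\kappa/8$, the claim follows.

By Lemma \ref{lem:transfer}, every $Z\in T$ thus has an $F\in\mathcal F$ with $\E(h_Z^2\wedge F^2)\ge\kappa^2/9$. Apply Lemma \ref{lem:envelope} to each $F\in\mathcal F$ with $t'=t+\log|\mathcal F|$, and take a union bound. We have
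\[
\frac{\Lambda^2N+\lambda^2t'}m\le\Big(\frac C{C_1}+C_2\Big)\kappa^6 .
\]
Since $R=2C'/\kappa$, the two error terms add up to at most $\kappa^2/18$. This proves \eqref{eq:energy} in the second case.

\emph{Conclusion.} For $q\ge2$, \eqref{eq:h} and \eqref{eq:energy} give $\|\A(Z)\|_{\ell_q}\ge c\kappa m^{1/q}$ on $T$. For $1\le q<2$ we use $|S_Z|^q\ge\Lambda^{q-2}h_Z^2$ and get
\[
\|\A(Z)\|_{\ell_q}\ge c\kappa(\kappa/\Lambda)^{2/q-1}m^{1/q}.
\]
In both cases \eqref{eq:goal} holds with the stated $\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

A stable operator is injective on the Hermitian matrices of rank $r$. These form a real manifold of dimension $2rn-r^2$, so $m\ge rn$. Put
\[
\kappa=\frac1{8D},\qquad\lambda=\frac{3m}{n\sqrt r}\ge3\sqrt r,\qquad\theta=\frac m{n^2-1}.
\]
Suppose that the conclusion fails. Then $\theta<(16D)^{-2}$ and $\lambda<\lambda_\mu(2r,\kappa)$. So there is $Z$ of rank at most $2r$, with $\|Z\|_F=1$, such that $S=S_Z$ satisfies $\||S|\wedge\lambda\|_{L_2}<\kappa$.

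Let $f=S\one_{\{|S|>\lambda\}}$. Then $\|S-f\|_{L_2}\le\kappa$ and $\Prob(f\ne0)\le\kappa^2/\lambda^2$, so $\E|f|\le\kappa\|S\|_{L_2}/\lambda$. By \eqref{eq:second},
\[
\|S\|_{L_2}\le1+|\E S|\le1+\kappa+\kappa\|S\|_{L_2},
\]
whence $\|S\|_{L_2}\le9/7$. Thus $\E f^2\le2$ and $\E|f|\le\sqrt2\,\kappa/\lambda$.

We now cancel the large measurements of $Z$. The traceless matrices $\bar A_j=A_j-\frac\nu nI$ satisfy
\[
\tr(A_j\bar A_j)=\|\bar A_j\|_F^2=n^2-1,\qquad\|\bar A_j\|_*=2(n^2-1)/\nu .
\]
Define
\[
\Delta=\frac1{n^2-1}\sum_{j=1}^mf(w_j)\bar A_j,
\]
and let $\Delta^{(i)}$ be the same sum without the term $j=i$. By the triangle inequality,
\[
\E\|\Delta\|_*\le\frac{2m}n\E|f|\le\kappa\sqrt r .
\]
Testing against traceless matrices and using \eqref{eq:second} shows that $\|\E f(w_1)\bar A_1\|_F\le\|f\|_{L_2}$. By independence,
\[
\E\|\Delta\|_F^2\le(\theta+\theta^2)\,\E f^2\le4\theta,
\]
and the same bound holds for $\Delta^{(i)}$. Next,
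\[
\tr\big(A_i(Z-\Delta)\big)=(S-f)(w_i)-\tr(A_i\Delta^{(i)}).
\]
The matrix $\Delta^{(i)}$ is traceless and independent of $w_i$. So by \eqref{eq:second} the right side has $L_2$ norm at most $\kappa+2\sqrt\theta$. Consequently the random variable
\[
W=\|\Delta\|_F+D\Big(\frac{\|\Delta\|_*}{\sqrt r}+\frac{\|\A(Z-\Delta)\|_{\ell_2}}{\sqrt m}\Big)
\]
has $\E W\le2D\kappa+4D\sqrt\theta<1/2$.

On the other hand, write $Z=Z'-Z''$ with Hermitian $Z',Z''$ of rank at most $r$. Put $X=Z'-\Delta$, so that $\|X_c\|_*\le\|\Delta\|_*$. Both $X$ and $Z''$ are consistent with the data
\[
b=\tfrac12\A(X+Z''),\qquad\eta=\tfrac12\|\A(Z-\Delta)\|_{\ell_2}.
\]
If $\A$ is $(r,D)$-stable, adding the two error bounds gives $\|Z-\Delta\|_F\le W-\|\Delta\|_F$, and hence $W\ge1$. This happens with probability at least $1/2$, which contradicts $\E W<1/2$.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
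Assume (2) and fix $r$. Apply Theorem \ref{th:upper} with $q=2$, $\rho=1/2$ and $\lambda=K'k^{\alpha-1/2}$. For large $n$ we have $L=1$, and the failure probability tends to zero. Since $k\le Cr/\kappa^2$, this gives (1), with \eqref{eq:nnm} as the decoder.

Assume (1) and fix $k$. Apply Theorem \ref{th:lower} with $r=k$. For large $n$ we have $m<(n^2-1)/(256D^2)$, so $\lambda_{\mu_n}(k,1/(8D))\le3m/(n\sqrt k)\le6Kk^{\alpha-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shadow}]
Let $\operatorname{rank}Z\le k$ and $\|Z\|_F=1$, and let $Z_0$ be the traceless part of $Z$. Then $S_Z=S_{Z_0}+\E S_Z$, $|S_Z|\le S_{|Z|}$ and $\E S_Z^2\ge1$. Therefore
\[
\E|S_Z|^3\le2\,\E[S_{Z_0}^2S_{|Z|}]+2(\E S_Z)^2\,\E S_{|Z|}\le5\sigma\sqrt k\;\E S_Z^2 .
\]
The use of $|S_Z|^3\le S_Z^2S_{|Z|}$ here is taken from \cite{Gil}. Since $x^2\wedge\lambda^2\ge x^2-|x|^3/\lambda$, we obtain $\lambda_\mu(k,1/2)\le10\sigma\sqrt k$.

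Now apply Theorem \ref{th:upper} with $\kappa=1/2$ and $\lambda=10\sigma\sqrt k\le C\sigma\sqrt r/\rho$. If $\sigma\sqrt r/\rho\le n^{1/280}$, then either $\lambda\le n^{1/260}$, or $n$ and $\lambda$ are bounded by absolute constants. In both cases $L\le C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stab}]
The upper bounds follow from Corollary \ref{cor:shadow} with $\sigma=2p-1$, $q=2$ and $\rho=1/2$; bounded values of $n$ are again absorbed in the constant.

For the lower bound, write $r=p^j$ and $\C^n=\C^p\otimes\C^r\otimes\C^{n/(pr)}$, and number the standard basis vectors from $0$. Let
\[
Z=(2r)^{-1/2}\,(e_0e_0^*-e_1e_1^*)\otimes I_r\otimes e_0e_0^* .
\]
This matrix has rank $2r$ and Frobenius norm $1$. We use standard facts about stabilizer states.

Contracting the last factor of $w$ with $e_0$ gives either zero or a multiple of a stabilizer state $w'$ on $j+1$ qudits. Given that it is nonzero, $w'$ is uniform, by invariance under the Clifford group of these qudits. The outcome of measuring the first qudit of $w'$ in the standard basis is either uniform or deterministic. So $S_Z\ne0$ only if $w'=e_i\otimes w''$ with $i\in\{0,1\}$ and $w''$ a stabilizer state. There are $p^j\prod_{i=1}^j(p^i+1)$ stabilizer states on $j$ qudits, and hence
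\begin{equation}\label{eq:sparse}
\Prob(S_Z\ne0)\le\frac2{p(p^{j+1}+1)}\le\frac2{p^2r}.
\end{equation}
It follows that $\lambda_\mu(2r,\kappa)\ge\kappa p\sqrt{r/2}$. Theorem \ref{th:lower} and $pr\le n$ give $m\ge cD^{-2}prn$.
\end{proof}

\begin{remark}
For $p=2$, the same matrix shows that the failure probability and the noise factor in Corollary \ref{cor:shadow} have the right dependence on $r$, even for 3-designs. By \eqref{eq:sparse}, $Z\in\ker\A$ with probability at least $(1-\frac1{2r})^m\ge e^{-m/r}$. For $q<2$, H\"older's inequality gives $\E\|\A(Z)\|_{\ell_q}^q\le m(2r)^{q/2-1}$, so $\tau$ must be at least of order $r^{1/q-1/2}$.
\end{remark}

\begin{remark}
Lemma \ref{lem:log} also improves the second theorem of \cite{Gil}, on approximate 3-designs. Put $s'=(1+(1+\rho^{-1})^2)r$, and let $\|Z\|_F=1$ and $\|Z_r\|_F>\rho\|Z_c\|_*/\sqrt r$. Under the accuracy assumptions of that theorem, it is shown in \cite[Section 3.2]{Gil} that
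\[
\E S_Z^2\ge\tfrac12\max\{1,(\tr Z)^2\},\qquad\E[S_Z^2S_{|Z|}]\le\tfrac{15}2\sqrt{s'}\max\{1,(\tr Z)^2\}.
\]
With $\Lambda=60\sqrt{s'}$, \eqref{eq:h} gives $\E h_Z^2\ge\E S_Z^2-2\E[S_Z^2S_{|Z|}]/\Lambda\ge1/4$. Lemma \ref{lem:log} with $N=n$ and the last step of the proof of Theorem \ref{th:upper} then give \eqref{eq:error} for $m\ge C\rho^{-2}rn\log(2r/\rho)$. Here $\tau=C(\sqrt r/\rho)^{(2/q-1)_+}$, and the probability is at least $1-2e^{-c\rho^2m/r}$.
\end{remark}

\appendix
\section{}

\subsection{Covering by Gaussian shifts}

The next lemma is the usual proof of the dual Sudakov inequality \cite[Section 3.3]{LT}, applied to a map that need not be linear.

\begin{lemma}\label{lem:shift}
Let $\Phi$ be a continuous map from a Euclidean space to a normed space, and let $\mathcal X$ be a set of vectors of norm at most $R$. Let $g\sim\mathcal N(0,I/H)$ and $\varepsilon>0$, and suppose that $\E\|\Phi(x+g)-\Phi(x)\|\le\varepsilon$ for all $x\in\mathcal X$. Then $\Phi(\mathcal X)$ contains a $4\varepsilon$-net of itself with at most $4e^{HR^2}$ points.
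\end{lemma}

\begin{proof}
For $x\in\mathcal X$ let $G_x=\{z:\|\Phi(z)-\Phi(x)\|\le2\varepsilon\}$. By Markov's inequality, $\Prob(x+g\in G_x)\ge1/2$. The density of the law of $x+g$ with respect to that of $g$ has second moment $e^{H\|x\|_2^2}$. By the Cauchy--Schwarz inequality, $\Prob(g\in G_x)\ge\frac14e^{-HR^2}$.

If $\|\Phi(x)-\Phi(x')\|>4\varepsilon$, then $G_x$ and $G_{x'}$ are disjoint. So a subset of $\Phi(\mathcal X)$ with pairwise distances above $4\varepsilon$ has at most $4e^{HR^2}$ points. A maximal such subset is the required net.
\end{proof}

\subsection{Moment tensors of a 2-design}

\begin{lemma}\label{lem:tensor}
Let $\mu$ be a 2-design and $a=\sqrt d\,\zeta w\in\R^d$ as above. Then $\E\langle a,x\rangle^4\le3\|x\|_2^4$ for all $x\in\R^d$. For every real $\omega\in L_2$ and $j\ge1$, the Euclidean norms of the weighted moment tensors satisfy
\[
\big\|\E[\omega\,a^{\otimes j}]\big\|^2\le d^{j-1}\E\omega^2,\qquad
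\big\|\E[\omega\,(aa^T-I)\otimes a^{\otimes(j-1)}]\big\|^2\le2d^{j-1}\E\omega^2 .
\]
\end{lemma}

\begin{proof}
A monomial in $\zeta w$ and its complex conjugate has mean zero unless its two degrees agree. So the moments of $a$ up to degree four equal those of the uniform distribution on the sphere of radius $\sqrt d$. Thus $\E aa^T=I$, and for real symmetric $M$,
\[
\E(a^TMa)^2=\frac d{d+2}\big((\tr M)^2+2\|M\|_F^2\big).
\]
This gives the fourth moment bound and $\operatorname{Var}(a^TMa)\le2\|M\|_F^2$. The case $j=1$ follows by duality and the Cauchy--Schwarz inequality. For general $j$, apply this case to the weights $\omega\,a_{i_2}\cdots a_{i_j}$ formed from the coordinates of $a$, and sum over the indices, using $\|a\|_2^2=d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bou} O. Bousquet, \emph{A Bennett concentration inequality and its application to suprema of empirical processes}, C. R. Math. Acad. Sci. Paris 334 (2002).

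\bibitem{El} R. Eldan, \emph{Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations}, Geom. Funct. Anal. 28 (2018).

\bibitem{FK} A. Frieze and R. Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica 19 (1999).

\bibitem{Gil} T. Gilles, \emph{Stable low-rank matrix recovery from 3-designs}, arXiv:2512.11642.

\bibitem{GKK} D. Gross, F. Krahmer and R. Kueng, \emph{A partial derandomization of PhaseLift using spherical designs}, J. Fourier Anal. Appl. 21 (2015).

\bibitem{HaLi} P. Hall and K.-C. Li, \emph{On almost linearity of low dimensional projections from high dimensional data}, Ann. Statist. 21 (1993).

\bibitem{HR} I. Haviv and O. Regev, \emph{The restricted isometry property of subsampled Fourier matrices}, Proc. SODA 2016.

\bibitem{HL} G. Huang and S. Li, \emph{Low-rank matrix recovery via heavy-tailed quadratic sampling}, arXiv:2607.08671.

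\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill, \emph{Predicting many properties of a quantum system from very few measurements}, Nat. Phys. 16 (2020).

\bibitem{KKRT} M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege, \emph{Stable low-rank matrix recovery via null space properties}, Inf. Inference 5 (2016).

\bibitem{KST} S. Kakade, K. Sridharan and A. Tewari, \emph{On the complexity of linear prediction: risk bounds, margin bounds, and regularization}, Proc. NIPS 2008.

\bibitem{KL} S. Kimmel and Y.-K. Liu, \emph{Phase retrieval using unitary 2-designs}, Proc. SampTA 2017; arXiv:1510.08887.

\bibitem{KG} R. Kueng and D. Gross, \emph{Qubit stabilizer states are complex projective 3-designs}, arXiv:1510.02767.

\bibitem{KRT} R. Kueng, H. Rauhut and U. Terstiege, \emph{Low rank matrix recovery from rank one measurements}, Appl. Comput. Harmon. Anal. 42 (2017).

\bibitem{KZG} R. Kueng, H. Zhu and D. Gross, \emph{Low rank matrix recovery from Clifford orbits}, arXiv:1610.08070.

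\bibitem{KSD} B. Kulis, M. Sustik and I. Dhillon, \emph{Low-rank kernel learning with Bregman matrix divergences}, J. Mach. Learn. Res. 10 (2009).

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{MYZ} C. Mao, C. Yi and H. Zhu, \emph{Qudit shadow estimation based on the Clifford group and the power of a single magic gate}, arXiv:2410.13572; proofs in the companion paper arXiv:2410.13575.

\bibitem{Zh} T. Zhang, \emph{Covering number bounds of certain regularized linear function classes}, J. Mach. Learn. Res. 2 (2002).

\end{thebibliography}

\end{document}
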